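# The Size of Linear and Semidefinite Formulations of the Mixed General Routing Problem with Few Required Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how large a description of the Mixed General Routing polyhedron must be when arbitrary auxiliary variables are allowed. Fix the number $p\ge 2$ of required components and consider directed graphs with $n$ vertices and no parallel arcs. We prove that the smallest linear formulation has worst-case size $n^{p+1}$, up to a polylogarithmic factor. The same holds for mixed graphs with a bounded number of edges. Semidefinite formulations need size $\Omega((n/\log^2 n)^{\lceil p/2\rceil})$ in the worst case, even if they only have to improve the connectivity bound by a fixed positive amount on a certain family of 0/1 costs. Hence there are no formulations of size $f(p)n^{o(p)}$, although these instances can be solved in randomized time $2^p n^{O(1)}$. The bounds use no complexity or symmetry assumption.

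**Key Words:** Polyhedral Combinatorics, Rural Postman Problem, Mixed General Routing Problem, Extended Formulations, Semidefinite Programming.

## 1 Introduction

Most exact methods for routing problems rest on a description of the convex hull of the feasible routes. A model that covers the usual single-vehicle cases is the *Mixed General Routing Problem* (MGRP). It asks for a cheapest closed walk in a mixed graph that traverses given arcs and edges and visits given vertices. The Chinese Postman, Rural Postman and Graphical Traveling Salesman Problems are special cases, in both their directed and undirected versions.

The MGRP polyhedron was studied by Corberán, Romero & Sanchis (2003). Corberán, Mejía & Sanchis (2005) added the Honeycomb inequalities to its description and used them in a cutting-plane algorithm. Their experiments confirm an observation that goes back to Orloff (1976): the difficulty of an instance depends strongly on the number $p$ of components of the required subgraph. This raises a basic question. If $p$ is small, can the description be completed at a moderate size, perhaps with different variables?

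When the number of edges is unrestricted, the answer is negative already for $p=1$. The perfect matching polytope is a face of a Chinese Postman polyhedron, and it needs linear (Rothvoss, 2017) and semidefinite (OpenAI, 2026) formulations of exponential size. That obstacle does not involve $p$. It disappears in directed graphs, where the case $p=1$ is a network flow problem and there are reasons to expect a positive answer:

- For each fixed $p$, the Directed Rural Postman Problem can be solved in polynomial time by enumeration, with an exponent that grows with $p$ (Frederickson, 1979).
- The growth of the exponent can be avoided. For polynomially bounded integer costs, Gutin, Wahlström & Yeo (2017) give a randomized algorithm with running time $2^pn^{O(1)}$.
- Enumeration can sometimes be avoided in formulations too. Matchings with $\ell$ edges have linear formulations of size $2^{O(\ell)}n^{O(1)}$ (Kaibel, Pashkovich & Theis, 2012).

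We show that enumeration nevertheless gives an essentially optimal linear formulation. For every fixed $p\ge2$ we prove the following.

- A directed instance without parallel arcs has a linear formulation of size $O(n^{p+1})$. Some such instances require size $\Omega((n/\log n)^{p+1})$.
- The same instances require semidefinite formulations of size $\Omega((n/\log^2n)^{\lceil p/2\rceil})$. They carry a family of 0/1 costs for which the optimum is at least $p$ and the connectivity inequalities prove the bound $p-1$. For any fixed $0<\delta\le1$, the stated size is already needed to obtain the bound $p-1+\delta$ on the whole family.
- The lower bounds persist if all connectivity, balanced-set, $R$-odd cut, standard K-C and standard Honeycomb inequalities without sequentially lifted coefficients are supplied at no charge. In the semidefinite case this is proved for $p\ge5$.

The upper bound is a routine disjunction. The lower bounds are the contribution.

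The closest earlier result is due to Jia, Svensson & Yuan (2023). They prove an exponential lower bound on linear formulations for bipartite perfect matchings with exactly $k$ red edges, when $k$ is proportional to the number of vertices. Our inequalities are adapted from theirs. Their bound gives no growth in $n$ for fixed $k$, where the polytope has a formulation of polynomial size. We determine the exponent for that polytope as well. Lower bounds in terms of a parameter were obtained by Gajarský, Hliněný & Tiwary (2018) for independent sets of given size, a problem that is not believed to be fixed-parameter tractable.

Our method starts from the work of Chan et al. (2016) and Lee, Raghavendra & Steurer (2015); see Kothari & Lin (2026) for a recent strengthening. Their lifting theorems concern slacks that depend on a few coordinates of a Boolean vector, whereas ours depend on all the coordinates. As in Rothvoss (2017), we therefore hide a small core inside a large matching. The core is covered by many overlapping Boolean cubes. We show that a small formulation behaves like a low-degree certificate on all these cubes at once, and that this forces a low-degree certificate on the whole core. In the semidefinite case a single matrix square root must work for all the cubes, which we achieve through an inequality for matrix martingales. Averaging without changing the slack, and a functional of the type of Grigoriev (2001), also occur in OpenAI (2026), as described in [25, Remark 4.5].

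Section 2 fixes the notation and Section 3 gives the upper bound. Section 4 presents the instances and the tools common to both lower bounds, which are proved in Sections 5 and 6. Section 7 contains two consequences.

## 2 Problem definition and notation

Let $G=(V,E,A)$ be a strongly connected mixed graph with $n$ vertices and required arcs $A_R\subseteq A$. As in Corberán, Mejía & Sanchis (2005), all vertices and all edges are taken to be required. The vertex sets $V_0,\dots,V_{p-1}$ of the connected components of $(V,E,A_R)$ are the *$R$-sets*. We write $A(S:S')$ for the arcs from $S$ to $S'$, $A^+(S)$ and $A^-(S)$ for the arcs leaving and entering $S$, and $\delta(S)$ for all links with exactly one end in $S$.

A *semitour* is the vector of link multiplicities of a feasible closed walk, after one copy of each required link is removed. The convex hull of the semitours is MGRP($G$). When $E=\emptyset$, the semitours are the vectors $x\in\mathbb Z_+^A$ with

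$$x(A^+(v))-x(A^-(v))=|A_R^-(v)|-|A_R^+(v)|\qquad \forall v\in V,\tag{1}$$

$$x(A^+(S))\ge1\qquad\text{for every nonempty union } S\ne V \text{ of } R\text{-sets}.\tag{2}$$

A *semidefinite formulation of size $r$* of a convex set $Q$ represents it as the projection onto $x$ of a system of linear equations in $(x,y)$ and a constraint $\mathcal M(x,y)\succeq0$. Here $\mathcal M$ is an affine map into the symmetric $r\times r$ matrices. The formulation is *linear* if $\mathcal M$ is diagonal, in which case $r$ is the number of inequalities.

For matrices, $\langle P,B\rangle=\operatorname{Tr}(P^{\mathsf T}B)$ and $\|P\|^2=\langle P,P\rangle$. A scalar or matrix function $f$ on $\{-1,1\}^I$ has the Fourier expansion $f(z)=\sum_{F\subseteq I}\hat f(F)\prod_{e\in F}z_e$. We call $\hat f(I)$ its *top coefficient*. Expectations and $L_1$ norms on a cube refer to the uniform distribution. Finally, $(a)_j=a(a-1)\cdots(a-j+1)$.

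## 3 Formulations of the MGRP polyhedron

**Theorem 1** *If $p\ge2$, MGRP($G$) has a linear formulation of size at most $2^{|E|}\,n^{p-1}(|A|+2|E|+p)$.*

**Proof:** Suppose first that $E=\emptyset$. Choose a tree on $\{0,\dots,p-1\}$ rooted at $0$, with parent map $j(\cdot)$, and a vertex $v_i\in V_i$ for each $i\ge1$. The number of choices is at most $p^{p-2}(n/(p-1))^{p-1}\le n^{p-1}$. Each choice defines a polyhedron by (1), $x\ge0$ and

$$x(A(v_i:V_{j(i)}))\ge1,\qquad i=1,\dots,p-1.$$

This polyhedron is integral. Indeed, it becomes a network flow polyhedron if the arcs of $A(v_i:V_{j(i)})$ are made to leave a new vertex, which is fed from $v_i$ by an arc with lower bound 1.

Its integer points are semitours, since together with $A_R$ they form a connected balanced graph. Conversely, by (2), the support of any semitour contains an arborescence on the $R$-sets directed towards $V_0$. So every semitour lies in one of these polyhedra.

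The nonempty polyhedra have the same recession cone, namely the nonnegative circulations. The disjunctive formulation of Balas (1985) therefore describes the convex hull of their union, using $|A|+p$ inequalities for each one.

If $E\neq\emptyset$, also enumerate the direction of one traversal of each edge. Replace the edge by a required arc in that direction and a non-required opposite arc, and let $x_e$ be the sum of their two variables. ♦

Our lower bounds use the following known fact (Yannakakis (1991), Gouveia, Parrilo & Thomas (2013), Fiorini et al. (2015)).

**Lemma 1** *Let $Q$ have a semidefinite formulation of size $r-1$. Let $x^\omega$ be points of $Q$ and let $\ell_U$ be affine functions that are nonnegative on $Q$. Then $\ell_U(x^\omega)=\langle P_\omega,B_U\rangle$ for some positive semidefinite $r\times r$ matrices $P_\omega$ and $B_U$. If the formulation is linear, these matrices can be taken diagonal.*

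**Proof:** Restrict $(x,y)$ to the affine hull of the feasible set, and restrict $\mathcal M$ to its range at a relative interior point. The system is then strictly feasible. By duality, $\ell_U=\langle\mathcal M,B'_U\rangle+\beta_U$ on this affine hull, with $B'_U\succeq0$ and $\beta_U\ge0$. Evaluate at a feasible point that projects to $x^\omega$, and use one more diagonal entry for $\beta_U$. If $\mathcal M$ is diagonal, the off-diagonal entries of $B'_U$ can be deleted. ♦

## 4 Parity inequalities

### 4.1 The instances

Put $k=p-1\ge1$, and let $X$ and $Y$ be disjoint sets of size $m\ge k$. The directed graph $G_{p,m}$ is defined as follows.

- $V_0=X\cup Y\cup\{o_0\}$, with required arcs $(y,o_0)$ and $(o_0,u)$ for $y\in Y$ and $u\in X$.
- For $i=1,\dots,k$, $V_i=\{u_i^-,u_i^+:u\in X\}\cup\{o_i\}$, with required arcs $(u_i^-,o_i)$ and $(o_i,u_i^+)$ for $u\in X$.
- The non-required arcs are $(u,y)$, $(u,u_i^-)$, $(u_i^+,u_i^-)$ and $(u_i^+,y)$, for all $u\in X$, $y\in Y$ and $1\le i\le k$.

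This graph is strongly connected. It has $p$ $R$-sets, $n=p(2m+1)$ vertices and no parallel arcs.

Consider a semitour that is zero on $A_R$. By (1), it uses exactly one arc leaving each vertex $u$ and $u_i^+$, and exactly one arc entering each vertex $y$ and $u_i^-$. Hence it uses $(u,u_i^-)$ if and only if it uses some arc $(u_i^+,y)$. In that case we say that the pair $\{u,y\}$ is *routed* through $V_i$. If it uses $(u,y)$, the pair is *direct*.

Such a semitour is thus a perfect matching between $X$ and $Y$ whose pairs are direct or routed, with at least one pair routed through each $V_i$. We call it *simple* if exactly one pair is routed through each $V_i$.

A set *splits* a pair if it contains exactly one of its two elements. Call $U\subseteq X\cup Y$ *admissible* if $|U|\not\equiv m-k \pmod 2$. For such a set, let $c^U$ give cost 1 to

- the required arcs and the arcs $(u,u_i^-)$,
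- the arcs $(u,y)$ such that $U$ does not split $\{u,y\}$,
- the arcs $(u_i^+,y)$ such that $U$ splits $\{u,y\}$,

and cost 0 to all other arcs. The only arcs entering $V_i$ are the arcs $(u,u_i^-)$. Hence nonnegativity and (2) give $c^Ux\ge p-1$.

**Theorem 2** *For every admissible $U$, the parity inequality*

$$c^Ux\ge p\tag{3}$$

*is valid for MGRP($G_{p,m}$).*

**Proof:** A semitour of cost $p-1$ would be simple. Moreover, $U$ would split its $m-k$ direct pairs and none of its routed pairs. Then $|U|\equiv m-k\pmod 2$, a contradiction. ♦

### 4.2 Cores and cubes

Fix $0<\delta\le1$, an odd integer $h$ with $1\le h\le 2k-1$, and an integer $d\ge0$. Their values will be specified in Sections 5 and 6. Let $N$ be sufficiently large in terms of $k$ and $d$. From now on $m\to\infty$, and constants may depend on all these fixed quantities.

Take $2m$ *positions* $a_1,\dots,a_m,b_1,\dots,b_m$. An *arrangement* $\omega$ maps the $a_j$ bijectively onto $X$ and the $b_j$ bijectively onto $Y$. It defines the simple semitour $x^\omega$ in which $\omega(\{a_j,b_j\})$ is routed through $V_j$ for $j\le k$ and is direct for $j>k$. We call the pairs $\{a_j,b_j\}$ routed or direct accordingly.

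We only use sets $U$ of size $m-k+h$, all of which are admissible. For these, put

$$\mathcal S(\omega,U)=c^Ux^\omega-(p-1+\delta)\in[0,m].\tag{4}$$

The *core* is $Z=\{a_1,\dots,a_N,b_1,\dots,b_N\}$. Let $w=N-k+h$, and let $\Omega$ be the family of all $w$-subsets of $Z$. A *tail* is a set containing exactly one element of $\{a_j,b_j\}$ for each $j>N$, and nothing else. For every $\omega$, every $\sigma\in\Omega$ and every tail $T$,

$$\mathcal S(\omega,\omega(\sigma\cup T))=s(\sigma),\tag{5}$$

where

$$s(\sigma)=\#\{j\le k:\sigma\text{ splits }\{a_j,b_j\}\}+\#\{k<j\le N:\sigma\text{ does not split }\{a_j,b_j\}\}-\delta .$$

The function $s$ does not depend on $m$, and $0\le s\le N$.

A *cross pair* is any pair $\{a_i,b_j\}\subseteq Z$, where $i\neq j$ is allowed. A *cube* $C$ of dimension $t\ge1$ is given by a set $M$ of $t$ disjoint cross pairs and a set $\sigma_0$ of $w-t$ core positions not covered by $M$. Its points are the $2^t$ members of $\Omega$ that consist of $\sigma_0$ and one element of each pair of $M$. We identify $C$ with $\{-1,1\}^M$, where $+1$ means that the $a$-position is chosen. The number of cubes is a constant.

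Given $C$ and $\omega$, consider the images under $\omega$ of the pairs of $M$ and of the pairs $\{a_j,b_j\}$ with $j>N$. The *frame* $\Phi$ consists of the unordered set of these $q=m-N+t$ pairs, together with the set $\omega(\sigma_0)$. For a sign vector $z$ indexed by the pairs of $\Phi$, let $U_\Phi(z)$ consist of $\omega(\sigma_0)$ and one end of each pair $e$: the end in $X$ if $z_e=1$, and the end in $Y$ otherwise.

The next lemma says that the frame does not reveal which of its pairs came from the core.

**Lemma 2** *Fix a cube $C$ and choose $\omega$ uniformly at random. Given $\Phi$, the set $\omega(M)$ is a uniformly distributed $t$-subset of the $q$ pairs of $\Phi$. Moreover, $\mathcal S(\omega,U_\Phi(z))\le N$ for all $z$.*

**Proof:** Permute the $q$ pairs of positions, sending $a$-positions to $a$-positions and $b$-positions to $b$-positions. Composing $\omega$ with this permutation changes neither its distribution nor $\Phi$. This gives the first claim. The second follows from (5). ♦

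We now pass from the cubes to all of $\Omega$. A *polynomial* on $\Omega$ means a polynomial in the indicators $\xi_v$ of the events $v\in\sigma$.

**Lemma 3** *Let $g:\Omega\to\mathbb R$.*

*(a) If the top coefficient of $g$ vanishes on every cube of dimension $d+1$, then $g$ is a polynomial of degree at most $d$.*

*(b) If $d\ge1$ and $g$ depends on at most $d$ coordinates on every cube, then there is a set $J\subseteq Z$ with $|J|\le d$ such that $g(\sigma)$ depends only on $\sigma\cap J$.*

**Proof:** For any pair $e\subseteq Z$, let $\tau_e$ be the operator that transposes its two positions, and put $\partial_e=1-\tau_e$. Operators acting on disjoint sets of positions commute.

(a) We claim that

$$\partial_{e_1}\cdots\partial_{e_{d+1}}g=0\qquad\text{for all disjoint pairs } e_1,\dots,e_{d+1}\subseteq Z.\tag{6}$$

Suppose first that all of them are cross pairs. The left side vanishes at any $\sigma$ that fails to split one of the pairs. At any other $\sigma$ it is a multiple of a top coefficient, and so vanishes too.

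In general, for each $e_i=\{v,v'\}$ that is not a cross pair, choose an unused position $v''$ of the opposite kind. These choices can be made distinct if $N\ge3(d+1)$. With $\tau=\tau_{\{v,v''\}}$ and $\tau'=\tau_{\{v',v''\}}$,

$$\partial_{e_i}=1-\tau\tau'\tau=(1-\tau)+\tau(1-\tau')+\tau\tau'(1-\tau).$$

Expand the product in (6). Each term is a permutation operator applied after $d+1$ differences along disjoint cross pairs. This proves (6).

By a theorem of Graver & Jurkat (1973) (see also Graham, Li & Li, 1980), when $d+1\le w\le2N-d-1$ the functionals $g\mapsto\partial_{e_1}\cdots\partial_{e_{d+1}}g(\sigma)$ span the annihilator of the polynomials of degree at most $d$ on $\Omega$. This gives (a).

(b) We adapt an argument of Nisan & Szegedy (1994); compare Filmus & Ihringer (2019). We first show that a nonzero function $f$ satisfying (6) is nonzero on at least a fraction $5^{-d}$ of $\Omega$.

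Take the largest $j\ge0$ such that $f'=\partial_{e_1}\cdots\partial_{e_j}f\neq0$ for some disjoint pairs. Then $j\le d$. By maximality, $f'$ is invariant under all permutations of the positions outside these pairs. It changes sign under each $\tau_{e_i}$, and vanishes unless all the $e_i$ are split. Hence it is nonzero at every $\sigma$ that splits all the $e_i$.

These points form $\binom{2N-2j}{w-j}$ orbits under the $\tau_{e_i}$, and each orbit contains a point where $f\ne0$. The ratio $\binom{2N-2j}{w-j}/\binom{2N}{w}$ tends to $4^{-j}>5^{-d}$ as $N$ grows, which proves the assertion.

Now $g$ satisfies the hypothesis of (a), and hence (6). Property (6) is preserved by permutations and linear combinations, so each $\partial_eg$ satisfies it too. Call a cross pair $e$ *active* if $\partial_eg\neq0$, and take a maximal family of disjoint active pairs.

At any $\sigma$, at most $d$ pairs of this family have $\partial_eg(\sigma)\ne0$. Indeed, those pairs define a cube through $\sigma$ on which $g$ depends on every coordinate. Averaging over $\sigma$ shows that the family has at most $d5^d$ pairs.

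Let $J_0$ be the set of positions covered by the family. No cross pair disjoint from $J_0$ is active, and the transpositions of such pairs generate all permutations of $Z\setminus J_0$. Therefore $g(\sigma)=g_0(\sigma\cap J_0)$ for some function $g_0$.

Since $N$ is large, there is a cube that pairs each position of $J_0$ with a position outside $J_0$. On this cube $g$ is a copy of $g_0$. Hence $g_0$ depends on at most $d$ positions. ♦

## 5 Linear formulations

In this section,

$$\delta=1,\qquad h=2k-1,\qquad d=k+1 .$$

A *conjunction* is the indicator of a condition that prescribes, for at most $d$ positions, whether they belong to $\sigma$.

**Lemma 4** *The function $s$ is not a nonnegative combination of conjunctions.*

**Proof:** Call a core pair $\{a_j,b_j\}$ *full* if both of its positions are in $\sigma$, and *empty* if neither is. Then $\sigma\in\Omega$ means that there are $k-1$ more full pairs than empty pairs. Consider the following subsets of $\Omega$.

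- $\Omega_t$, for $t=0,1,2$: all routed pairs are full, exactly $t$ direct pairs are full, and exactly $t+1$ are empty. Here $s=2t$.
- $\Omega'$: one routed pair is empty and the others are full, while one direct pair is full and the others are split. Here $s=0$.

Suppose that $s$ is a combination of conjunctions with positive coefficients. Each of them vanishes on $\Omega_0\cup\Omega'$. Let $\chi$ be one that is nonzero somewhere on $\Omega_1$. In particular, $\chi$ allows all routed pairs to be full.

Let $\chi$ prescribe $\alpha$ direct pairs to be full and $\beta$ direct pairs to be empty, and let it involve $\gamma$ other direct pairs. Then $\alpha\le1$ and $\beta\le2$. Each of the $\gamma$ other pairs can be split in exactly one way compatible with $\chi$.

If $\alpha=0$ and $\beta\le1$, the prescription extends to a point of $\Omega_0$. If $\alpha=1$ and $\beta=0$, then $\chi$ involves at most $d-2=k-1$ routed pairs. Making an uninvolved routed pair empty extends the prescription to a point of $\Omega'$. Both cases are impossible, so

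$$(\alpha,\beta)\in\{(1,1),(0,2),(1,2)\}.$$

For $t=1,2$, the average of $\chi$ over $\Omega_t$ is

$$\frac{(t)_\alpha\,(t+1)_\beta}{(N-k)_{\alpha+\beta}}\,\bigl(2^{-\gamma}+O(1/N)\bigr),$$

where the implied constant depends only on $k$. The first factor is the probability that the $\alpha+\beta$ pairs are as prescribed. Given this, the other $\gamma$ pairs are all split with probability $1-O(1/N)$.

In the three possible cases, passing from $t=1$ to $t=2$ multiplies the numerator by 3, 3 and 6. Thus, for large $N$, the average of $\chi$ over $\Omega_2$ is at least $5/2$ times its average over $\Omega_1$. This is trivially true also for the conjunctions that vanish on $\Omega_1$. It must then hold for $s$, whose two averages are 4 and 2, a contradiction. ♦

The next lemma is a form of the entropy argument used by Chan et al. (2016).

**Lemma 5** *Let $f:\{-1,1\}^q\to[0,1]$ have mean $\mu\ge1/\rho$, and let $\varepsilon>0$. There is a set $J$ of at most $2N\varepsilon^{-2}\ln\rho$ coordinates such that, whenever $|I|\le N$,*

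$$\bigl\|\mathbb E[f\mid z_I]-\mathbb E[f\mid z_{I\cap J}]\bigr\|_1\le\varepsilon\mu .$$

**Proof:** Put $f_J=\mathbb E[f\mid z_J]/\mu$ and $\operatorname{Ent}(J)=\mathbb E[f_J\ln f_J]$. Then $0\le \operatorname{Ent}(J)\le\ln\rho$. By Pinsker's inequality,

$$\operatorname{Ent}(J\cup I)-\operatorname{Ent}(J)=\mathbb E\bigl[f_{J\cup I}\ln(f_{J\cup I}/f_J)\bigr]\ge\tfrac12\|f_{J\cup I}-f_J\|_1^2 .$$

Start from $J=\emptyset$. While some $I$ with $|I|\le N$ has $\|f_{J\cup I}-f_J\|_1>\varepsilon$, add it to $J$. This stops after at most $2\varepsilon^{-2}\ln\rho$ steps. Conditioning $f_{J\cup I}-f_J$ on $z_I$ gives $f_I-f_{I\cap J}$, and does not increase the $L_1$ norm. ♦

**Theorem 3** *Fix $p\ge2$. Let $Q$ be a convex set that contains the simple semitours of $G_{p,m}$ and satisfies all the inequalities (3). Then every linear formulation of $Q$ has size*

$$\Omega\bigl((n/\log n)^{p+1}\bigr).$$

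*In particular, this holds for $Q=\mathrm{MGRP}(G_{p,m})$.*

**Proof:**

a) *A separating functional.* The conjunctions generate a closed cone. By Lemma 4, some linear functional $\Lambda$ on $\mathbb R^\Omega$ is nonnegative on this cone and has $\Lambda(s)<0$. After adding a small positive multiple of $g\mapsto\sum_\sigma g(\sigma)$, we may assume that $\Lambda$ is positive on all nonzero members of the cone.

For a cube $C$, let $\Delta_C(g)$ be the $L_1$ distance from $g|_C$ to the set of functions of at most $d$ coordinates. Put $\Delta=\sum_C\Delta_C$. This function is continuous and positively homogeneous. By Lemma 3(b), any $g\ge0$ with $\Delta(g)=0$ belongs to the cone.

Hence $\Delta$ is positive on the compact set $\{g\ge0:\sum_\sigma g(\sigma)=1,\ \Lambda(g)\le0\}$. It follows that there is a constant $\kappa>0$ with

$$\Lambda(g)\ge-\kappa\,\Delta(g)\qquad\forall g\ge0.\tag{7}$$

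Let $\nu$ be the number of cubes. Fix $0<\varepsilon<1$ such that $\kappa\nu(N+1)\varepsilon<-\Lambda(s)$. None of these constants depends on $m$.

b) *Restriction to the core.* Suppose that $Q$ has a linear formulation of size $r-1$. We may assume $r\le m^{d+1}$, since otherwise there is nothing to prove. By Lemma 1,

$$\mathcal S(\omega,U)=\sum_{i=1}^r\alpha_i(\omega)\beta_i(U),\qquad \alpha_i,\beta_i\ge0 .$$

Discard zero terms and scale so that $\max_U\beta_i(U)=1$. Then $\alpha_i(\omega)\le m$ by (4). For an arrangement $\omega$, define

$$g_i(\sigma)=\alpha_i(\omega)\;\mathbb E_T\,\beta_i(\omega(\sigma\cup T)),$$

where $T$ is a uniformly random tail. By (5), $\sum_ig_i=s$.

c) *Choice of the arrangement.* Take $\omega$ uniformly at random. Fix an index $i$ and a cube $C$. The function $f(z)=\beta_i(U_\Phi(z))$ and its mean $\mu$ depend only on the frame $\Phi$, and

$$g_i|_C=\alpha_i(\omega)\,\mathbb E[f\mid z_{\omega(M)}].$$

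Put $\rho=rm/\varepsilon$. If $\mu<1/\rho$, comparison with the zero function gives $\Delta_C(g_i)\le\varepsilon/r$.

Otherwise, Lemma 5 gives a set $J$ of $O(\log m)$ pairs, which depends only on $\Phi$. If $|\omega(M)\cap J|\le d$, then $\Delta_C(g_i)\le\varepsilon\alpha_i(\omega)\mu=\varepsilon\,\mathbb E_Cg_i$. By Lemma 2, the probability, given $\Phi$, that $|\omega(M)\cap J|>d$ is at most $2^N(|J|/q)^{d+1}$.

Thus the inequality

$$\Delta_C(g_i)\le\varepsilon\,(\mathbb E_Cg_i+1/r)\tag{8}$$

fails with probability $O((\log m/m)^{d+1})$.

Suppose that some $\omega$ satisfied (8) for all $i$ and $C$. Since $\sum_ig_i=s\le N$, inequality (7) would give

$$\Lambda(s)=\sum_i\Lambda(g_i)\ge-\kappa\nu(N+1)\varepsilon,$$

contrary to the choice of $\varepsilon$. So the at most $r\nu$ failure probabilities add up to at least 1, and $r=\Omega((m/\log m)^{d+1})$. Finally, $d+1=p+1$ and $n=p(2m+1)$. ♦

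## 6 Semidefinite formulations

In this section $0<\delta\le1$ is arbitrary, $h$ is the odd number in $\{k-1,k\}$, and $d=\lfloor k/2\rfloor$. Note that $d+1=\lceil p/2\rceil$.

We use the knapsack functional of Grigoriev (2001). On polynomials in $\zeta_1,\dots,\zeta_k$, taken modulo $\zeta_i^2=\zeta_i$, define the linear functional

$$\mathcal K\Bigl(\prod_{i\in F}\zeta_i\Bigr)=\frac{(h/2)_{|F|}}{(k)_{|F|}} .$$

Direct substitution gives $\mathcal K((\sum_i\zeta_i-h/2)f)=0$ whenever $\deg f<k$. Grigoriev's theorem states that $\mathcal K(f^2)\ge0$ whenever $\deg f\le d$, provided that $2d\le k$ and $d-1<h/2<k-d+1$. Another proof is in Lee et al. (2016, Theorem 2.4 and Appendix C). Our parameters satisfy these conditions.

**Lemma 6** *There is a constant $\eta>0$ with the following property. Let $v$ map $\Omega$ into any Euclidean space, with $\|v(\sigma)\|^2=s(\sigma)$ for all $\sigma$. Let $\hat v_C$ be its top coefficient on the cube $C$. Then*

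$$\sum_{\dim C=d+1}\|\hat v_C\|^2\ge\eta .$$

**Proof:** The sum is a linear function of the Gram matrix of $v$. The positive semidefinite matrices with diagonal $s$ form a compact set, so it suffices to show that the sum is never zero. If it were zero, Lemma 3(a), applied to the coordinates of $v$, would give $s=\sum_if_i^2$ on $\Omega$ with $\deg f_i\le d$.

For $d=0$ this is impossible, because $s$ is not constant. Let $d\ge1$. Write $s$ as a quadratic polynomial, using $\xi_{a_j}+\xi_{b_j}-2\xi_{a_j}\xi_{b_j}$ for the indicator of a split pair. Define a functional $\Lambda$ on polynomials by substituting

$$\xi_{a_j}=\xi_{b_j}=\zeta_j\quad(j\le k),\qquad \xi_{a_j}=1,\ \ \xi_{b_j}=0\quad(k<j\le N),$$

and then applying $\mathcal K$. We have $\Lambda(s)=-\delta$ and $\Lambda(f_i^2)\ge0$. To reach a contradiction, we show that $\Lambda$ vanishes on every polynomial of degree at most $2d$ that vanishes on $\Omega$.

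The substitution respects $\xi_u^2=\xi_u$, so the polynomial may be taken multilinear. Write $\xi_F=\prod_{u\in F}\xi_u$. For $|F|<2d$, the polynomial

$$\Bigl(\sum_{u\in Z}\xi_u-w\Bigr)\xi_F\equiv\sum_{u\notin F}\xi_{F\cup\{u\}}-(w-|F|)\,\xi_F$$

vanishes on $\Omega$. It is also annihilated by $\Lambda$, because $\sum_u\xi_u-w$ becomes $2(\sum_i\zeta_i-h/2)$ and $|F|<k$.

By adding multiples of these polynomials, we can make the given polynomial homogeneous of degree $2d$. The monomials $\xi_F$ with $|F|=2d$ are linearly independent on $\Omega$ when $2d\le w\le2N-2d$ (Gottlieb, 1966). So the homogeneous polynomial is zero, as required. ♦

The next inequality takes the place of Lemma 5. Its essential feature is that the square roots do not depend on the weight $W$. Different cubes will supply different weights.

**Lemma 7** *Let $H_0,\dots,H_q$ be a martingale of positive semidefinite matrices of operator norm at most 1, with $H_0$ constant. Let $W\succeq0$ be constant, with $\langle W,H_0\rangle\le N$, and let $\rho\ge\max\{q,\operatorname{Tr}W,1\}$. Then*

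$$\sum_{j=1}^q\mathbb E\bigl\langle W,(H_j^{1/2}-H_{j-1}^{1/2})^2\bigr\rangle\le\pi^{-2}\bigl(4+3\sqrt N\ln\rho\bigr)^2 .$$

**Proof:** For a sequence $D=(D_j)$ of random symmetric matrices, put

$$\|D\|_W=\Bigl(\sum_j\mathbb E\|W^{1/2}D_j\|^2\Bigr)^{1/2}=\Bigl(\sum_j\mathbb E\langle W,D_j^2\rangle\Bigr)^{1/2}.$$

This is a seminorm. For $\lambda>0$, let

$$\Theta_j=(H_j+\lambda\,\mathrm{Id})^{-1},\qquad D_j(\lambda)=\Theta_j-\Theta_{j-1},\qquad L_j=H_j-H_{j-1}.$$

The identities $D_j=-\Theta_{j-1}L_j\Theta_j=-\Theta_jL_j\Theta_{j-1}$ give

$$D_j=-\Theta_{j-1}L_j\Theta_{j-1}+D_j(H_j+\lambda\,\mathrm{Id})D_j .$$

The first term has mean zero, by the martingale property. The second is at least $\lambda D_j^2$ in the semidefinite order. Summing over $j$,

$$\lambda\sum_j\mathbb ED_j^2\ \preceq\ \mathbb E\Theta_q-\Theta_0\ \preceq\ \lambda^{-1}\mathrm{Id}-(H_0+\lambda\,\mathrm{Id})^{-1}.$$

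The last matrix is bounded above both by $\lambda^{-1}\mathrm{Id}$ and by $\lambda^{-2}H_0$. In addition, each $D_j$ has operator norm at most $\lambda^{-2}$. These three facts give

$$\|D(\lambda)\|_W\le\min\bigl\{\sqrt\rho\,\lambda^{-1},\ \sqrt N\,\lambda^{-3/2},\ \rho\,\lambda^{-2}\bigr\}.$$

The formula $\sqrt x=\frac1\pi\int_0^\infty\bigl(1-\frac{\lambda}{x+\lambda}\bigr)\lambda^{-1/2}\,d\lambda$ yields

$$H_j^{1/2}-H_{j-1}^{1/2}=-\frac1\pi\int_0^\infty\lambda^{1/2}D_j(\lambda)\,d\lambda .$$

Apply the triangle inequality for $\|\cdot\|_W$. Use the three bounds on $(0,1/\rho]$, $[1/\rho,\rho^2]$ and $[\rho^2,\infty)$, respectively. The resulting integrals are $2$, $3\sqrt N\ln\rho$ and $2$. ♦

**Theorem 4** *Fix $p\ge2$ and $0<\delta\le1$. Let $Q$ be a convex set that contains the simple semitours of $G_{p,m}$ and satisfies $c^Ux\ge p-1+\delta$ for every admissible $U$. Then every semidefinite formulation of $Q$ has size*

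$$\Omega\bigl((n/\log^2n)^{\lceil p/2\rceil}\bigr).$$

*In particular, this holds for $Q=\mathrm{MGRP}(G_{p,m})$.*

**Proof:** Put $t=d+1$. By Lemma 1, a formulation of size $r-1$ gives $\mathcal S(\omega,U)=\langle P_\omega,B_U\rangle$ with positive semidefinite matrices of order $r$. We may assume $r\le m^t$.

a) *Scaling.* This step is in the spirit of Briët, Dadush & Pokutta (2015). Restrict all matrices to the sum of the ranges of the $B_U$. Let $\bar B$ maximize the determinant over the convex hull of the $B_U$. Replace $B_U$ by $\bar B^{-1/2}B_U\bar B^{-1/2}$ and $P_\omega$ by $\bar B^{1/2}P_\omega\bar B^{1/2}$, so that $\bar B$ becomes the identity.

The optimality of $\bar B$ gives $\operatorname{Tr}(B_U-\mathrm{Id})\le0$. Also $\operatorname{Tr}P_\omega=\langle P_\omega,\bar B\rangle\le m$, by (4). After moving a scalar factor $r$, we have

$$\operatorname{Tr}B_U\le1,\qquad\operatorname{Tr}P_\omega\le rm .$$

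b) *One map for all the cubes.* Choose, independently and uniformly, an arrangement $\omega$, a tail $T$ and an integer $j\in[m/2,\,m-N]$. Then choose uniformly $j$ of the $m-N$ direct pairs outside the core, and call them *revealed*.

For $\sigma\in\Omega$, let $H(\sigma)$ be the average of $B_{\omega(\sigma\cup T')}$ over the tails $T'$ that agree with $T$ on the revealed pairs. Define

$$v(\sigma)=P_\omega^{1/2}H(\sigma)^{1/2}.$$

By (5), $\|v(\sigma)\|^2=\langle P_\omega,H(\sigma)\rangle=s(\sigma)$. So Lemma 6 applies to every outcome. We will show that, for each cube $C$ of dimension $t$ and each $\ell\ge1$,

$$\mathbb E\|\hat v_C\|^2=O\Bigl(\frac{\log^2m}{\ell}+r\Bigl(\frac{\ell}{m}\Bigr)^{t}\Bigr).\tag{9}$$

Fix $C$, and let $\Phi$ be its frame. For a set $I$ of pairs of $\Phi$, put

$$H_I=\mathbb E[B_{U_\Phi(z)}\mid z_I],\qquad\Psi_I=H_I^{1/2}.$$

These matrix functions of $z_I$ are determined by $\Phi$ and $I$. Lemma 2 and Parseval's identity give

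$$\langle P_\omega,H_\emptyset\rangle\le N,\qquad\sum_{F\subseteq I}\hat\Psi_I(F)^2=H_\emptyset .\tag{10}$$

Now let $I$ consist of $\omega(M)$ and the images of the revealed pairs, so that $|I|=j+t$. On $C$ we have $v=P_\omega^{1/2}\Psi_I$. The coordinates in $\omega(M)$ are given by $\sigma$, and the other coordinates of $I$ are uniform signs given by $T$. Hence

$$\mathbb E_T\|\hat v_C\|^2=\sum_{\omega(M)\subseteq F\subseteq I}\langle P_\omega,\hat\Psi_I(F)^2\rangle .\tag{11}$$

We condition on $\Phi$ and divide this sum into two parts.

c) *The terms with $|F|\le\ell$.* Let $H_\emptyset^+$ be the pseudoinverse of $H_\emptyset$, and put $\theta_F=\langle H_\emptyset^+,\hat\Psi_I(F)^2\rangle\ge0$. By (10), $\sum_F\theta_F\le r$, and the range of $\hat\Psi_I(F)^2$ lies in that of $H_\emptyset$.

The largest eigenvalue of a positive semidefinite matrix is at most its trace. Applying this after conjugation by $(H_\emptyset^+)^{1/2}$ gives $\hat\Psi_I(F)^2\preceq\theta_FH_\emptyset$. Therefore

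$$\langle P_\omega,\hat\Psi_I(F)^2\rangle\le N\theta_F .$$

The numbers $\theta_F$ depend only on $\Phi$ and $I$. By Lemma 2 and the uniform choice of the revealed pairs, $\omega(M)$ is a uniform $t$-subset of $I$ given $\Phi$ and $I$. It lies in a fixed $F$ with $|F|\le\ell$ with probability at most $(\ell/|I|)^t\le(2\ell/m)^t$. So these terms contribute at most $Nr(2\ell/m)^t$ in expectation.

d) *The terms with $|F|>\ell$.* Their sum is at most $\langle P_\omega,\Gamma_I\rangle/\ell$, where

$$\Gamma_I=\sum_{F\subseteq I}|F|\,\hat\Psi_I(F)^2\succeq0 .$$

Given $\omega$ and $j$, any particular set of $j+t$ pairs equals $I$ with probability at most

$$\binom{q-t}{j}^{-1}=\frac{(q)_t}{(j+t)_t}\binom{q}{j+t}^{-1}\le2^t\binom{q}{j+t}^{-1},$$

because $q\le m\le 2j$. Put $W=\mathbb E[P_\omega\mid\Phi]$. It follows that

$$\mathbb E[\langle P_\omega,\Gamma_I\rangle\mid\Phi,j]\le2^t\,\mathbb E_{I'}\langle W,\Gamma_{I'}\rangle,\tag{12}$$

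where $I'$ is a uniform set of $j+t$ pairs of $\Phi$.

For $e\in I'$, the function $\Psi_{I'\setminus\{e\}}$ does not depend on $z_e$. Parseval's identity therefore gives

$$\sum_{F\ni e}\langle W,\hat\Psi_{I'}(F)^2\rangle\le\mathbb E_z\bigl\langle W,(\Psi_{I'}-\Psi_{I'\setminus\{e\}})^2\bigr\rangle .$$

Let $\epsilon_i$ be the average of the right side over all $I'$ of size $i$ and all $e\in I'$. Summing over $e$ shows that the right side of (12) is at most $2^tm\,\epsilon_{j+t}$.

For any ordering $e_1,\dots,e_q$ of the pairs of $\Phi$, the matrices $H_{\{e_1,\dots,e_i\}}$ form a martingale. By a) and (10), Lemma 7 applies to it with weight $W$ and $\rho=rm$. Averaging over the orderings gives

$$\sum_{i=1}^q\epsilon_i=O(\log^2m).$$

For large $m$, the integer $j$ is uniform over at least $m/3$ values, and it is independent of $\Phi$. Hence $\mathbb E\langle P_\omega,\Gamma_I\rangle=O(\log^2m)$. Together with c), this proves (9).

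e) *Conclusion.* Sum (9) over the cubes of dimension $t$. By Lemma 6, the result is at least $\eta$. Take $\ell$ to be a sufficiently large constant multiple of $\log^2m$, so that the first terms of (9) contribute at most $\eta/2$ in total. Then $r(\ell/m)^t=\Omega(1)$, which is the claimed bound. ♦

## 7 Consequences

### 7.1 Formulations on top of the known inequalities

A cutting-plane algorithm works with exponentially many inequalities without listing them. It is therefore natural to count only what must be added to the known families.

Let $\mathcal H(G)$ be the polyhedron defined by the following inequalities from Corberán, Mejía & Sanchis (2005):

- the trivial, connectivity and balanced-set inequalities, which in a directed graph amount to $x\ge0$, (2) and (1);
- the $R$-odd cut inequalities $x(\delta(S))\ge1$, where $\delta(S)$ contains an odd number of required links;
- the standard Honeycomb inequalities without sequentially lifted coefficients, which include the standard K-C inequalities.

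We need only the following facts about the last family. Each inequality comes with a partition of the $R$-sets into $K$ clusters. Its coefficients are nonnegative, they are at least 1 on links between different clusters, and its right-hand side is $2(K-1)$.

**Theorem 5** *Let $Q$ be a convex set containing MGRP($G_{p,m}$). The bound of Theorem 3 still holds for $Q$ if the inequalities (3) are only required on $Q\cap\mathcal H(G_{p,m})$. For $p\ge5$, the same is true of Theorem 4 and its inequalities.*

**Proof:** Let $Q_0$ be defined by $x\ge0$, equations (1), $x_a=0$ for $a\in A_R$, and $x(A^-(V_i))=1$ for $i=1,\dots,k$. Its integer points are the simple semitours. We show that $Q_0\subseteq\mathcal H(G_{p,m})$.

Let $x\in Q_0$. Every arc between different $R$-sets has an end in $V_0$, and $x(A^+(V_i))=x(A^-(V_i))=1$ for $i\ge1$. This gives (2). For an $R$-odd cut, (1) shows that $x(A^+(S))-x(A^-(S))$ is an odd integer, so $x(\delta(S))\ge1$.

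In a Honeycomb inequality, each of the $K-1$ clusters that do not contain $V_0$ contains some $V_i$. The corresponding sets $\delta(V_i)$ are disjoint. They consist of arcs between different clusters, and each has $x$-weight 2. Hence the inequality holds.

Now apply Theorems 3 and 4 to $Q\cap Q_0$. A formulation of $Q$ gives one of $Q\cap Q_0$ whose size is larger by at most $|A|=O(n^2)$. This term is negligible, since $p+1\ge3$ in the linear case and $\lceil p/2\rceil\ge3$ in the semidefinite case. ♦

### 7.2 Matchings with a fixed number of red edges

Join each $u\in X$ to each $y\in Y$ by one red and one blue edge. Let $\mathrm{EM}(m,k)$ be the convex hull of the perfect matchings with exactly $k$ red edges. This is the polytope studied by Jia, Svensson & Yuan (2023).

**Theorem 6** *For fixed $k\ge1$, the smallest linear formulation of $\mathrm{EM}(m,k)$ has size $O(m^{k+2})$ and $\Omega((m/\log m)^{k+2})$. Every semidefinite formulation has size $\Omega((m/\log^2m)^{\lfloor k/2\rfloor+1})$.*

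**Proof:** Once the $k$ vertices of $X$ covered by red edges are fixed, an assignment polytope with $m^2$ variables remains. The disjunction over these choices gives the upper bound.

For the lower bounds, regard routed pairs as red edges and direct pairs as blue edges. For admissible $U$, count the red edges split by $U$ and the blue edges not split by $U$. By the argument of Theorem 2, the total is at least 1 on $\mathrm{EM}(m,k)$. The matrices (4), with $\delta=1$, consist of slacks of these inequalities. The proofs of Theorems 3 and 4 use only a factorization of those matrices, which Lemma 1 provides. ♦

## 8 Conclusions

For every fixed number $p\ge2$ of $R$-sets, the worst-case size of a linear formulation of the directed General Routing polyhedron, on graphs without parallel arcs, is $n^{p+1}$ up to a polylogarithmic factor. Theorem 1 extends this to mixed graphs with a bounded number of edges. For semidefinite formulations the exponent lies between $\lceil p/2\rceil$ and $p+1$. So no choice of variables gives a complete description of size $f(p)n^{o(p)}$, and the algorithm of Gutin, Wahlström & Yeo has no counterpart among formulations.

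These are worst-case statements, with constants that depend on $p$. They do not limit branching, nor the separation of exponentially large families other than those of Section 7.1. The exact semidefinite exponent remains open. So does the corresponding question for planar graphs, where the instances of Section 4 are not available.

## References

[1] E. Balas (1985): "Disjunctive programming and a hierarchy of relaxations for discrete optimization problems". *SIAM J. Algebraic and Discrete Methods*, 6, 466-486.

[2] J. Briët, D. Dadush & S. Pokutta (2015): "On the existence of 0/1 polytopes with high semidefinite extension complexity". *Mathematical Programming*, 153, 179-199.

[3] S.O. Chan, J.R. Lee, P. Raghavendra & D. Steurer (2016): "Approximate constraint satisfaction requires large LP relaxations". *Journal of the ACM*, 63(4).

[4] A. Corberán, G. Mejía & J.M. Sanchis (2005): "New Results on the Mixed General Routing Problem". *Operations Research*, 53, 363-376. Manuscript dated May 2002.

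[5] A. Corberán, A. Romero & J.M. Sanchis (2003): "The mixed general routing polyhedron". *Mathematical Programming*, 96, 103-137.

[6] Y. Filmus & F. Ihringer (2019): "Boolean constant degree functions on the slice are juntas". *Discrete Mathematics*, 342(12).

[7] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary & R. de Wolf (2015): "Exponential lower bounds for polytopes in combinatorial optimization". *Journal of the ACM*, 62(2).

[8] G.N. Frederickson (1979): "Approximation algorithms for some postman problems". *Journal of the ACM*, 26, 538-554.

[9] J. Gajarský, P. Hliněný & H.R. Tiwary (2018): "Parameterized extension complexity of independent set and related problems". *Discrete Applied Mathematics*, 248, 56-67.

[10] D.H. Gottlieb (1966): "A certain class of incidence matrices". *Proceedings of the AMS*, 17, 1233-1237.

[11] J. Gouveia, P.A. Parrilo & R.R. Thomas (2013): "Lifts of convex sets and cone factorizations". *Mathematics of Operations Research*, 38, 248-264.

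[12] R.L. Graham, S.-Y.R. Li & W.-C.W. Li (1980): "On the structure of t-designs". *SIAM J. Algebraic and Discrete Methods*, 1, 8-14.

[13] J.E. Graver & W.B. Jurkat (1973): "The module structure of integral designs". *Journal of Combinatorial Theory A*, 15, 75-90.

[14] D. Grigoriev (2001): "Complexity of Positivstellensatz proofs for the knapsack". *Computational Complexity*, 10, 139-154.

[15] G. Gutin, M. Wahlström & A. Yeo (2017): "Rural postman parameterized by the number of components of required edges". *Journal of Computer and System Sciences*, 83, 121-131. See also arXiv:1308.2599.

[16] X. Jia, O. Svensson & W. Yuan (2023): "The exact bipartite matching polytope has exponential extension complexity". *Proceedings of SODA*. arXiv:2211.09106.

[17] V. Kaibel, K. Pashkovich & D.O. Theis (2012): "Symmetry matters for sizes of extended formulations". *SIAM J. Discrete Mathematics*, 26. arXiv:0911.3712.

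[18] P.K. Kothari & A.D. Lin (2026): "Exponential lower bounds on semidefinite programming relaxations for CSPs". arXiv:2612.02300.

[19] J.R. Lee, P. Raghavendra & D. Steurer (2015): "Lower bounds on the size of semidefinite programming relaxations". *Proceedings of STOC*, 567-576.

[20] T. Lee, A. Prakash, R. de Wolf & H. Yuen (2016): "On the sum-of-squares degree of symmetric quadratic functions". *Proceedings of CCC*. arXiv:1601.02311.

[21] N. Nisan & M. Szegedy (1994): "On the degree of Boolean functions as real polynomials". *Computational Complexity*, 4, 301-313.

[22] OpenAI (2026): "Exponential PSD rank of positively shifted matching matrices". Preprint, github.com/openai/math.

[23] C.S. Orloff (1976): "On general routing problems: comments". *Networks*, 6, 281-284.

[24] T. Rothvoss (2017): "The matching polytope has exponential extension complexity". *Journal of the ACM*, 64(6).

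[25] "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence" (2026). arXiv:2612.35578.

[26] M. Yannakakis (1991): "Expressing combinatorial optimization problems by linear programs". *Journal of Computer and System Sciences*, 43, 441-466.
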